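# PARTICLE APPROXIMATIONS OF LYAPUNOV EXPONENTS IN RANDOM MEDIA: A $(\log N)^{-2}$ LAW FOR THE LOG-GAMMA POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the genetic $N$-particle approximation of the Lyapunov exponent of a Feynman–Kac semigroup, when the free motion is the simple random walk on $\mathbb Z^d$ and the potential $V$ is i.i.d. in space and time. There is neither uniform mixing nor confinement. If $\mathbb E\,e^{|V|}<\infty$, we prove in every dimension that the long time error is $O(\log\log N/\log N)$. For $d=1$ and the log-gamma potential we find the exact order: after $n$ steps, the bias lies between two constant multiples of $n^{-2/3}+(\log N)^{-2}$. In this model, the ratio of the estimated to the true normalizing constant tends to $1$ if $\log N\gg n^{1/3}$, and to $0$ if $\log N\ll n^{1/3}$. These lower bounds on the error hold for every unbiased resampling scheme with $N$ equally weighted particles that does not use future values of the potential.

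**Mathematics Subject Classification.** 65C35, 60K37, 82B44, 82C22.

**Keywords and phrases:** Feynman–Kac formula, Lyapunov exponent, genetic particle model, population size bias, directed polymer, Kardar–Parisi–Zhang scaling.

**Contents**

- Introduction (0.1. Description of the models; 0.2. Statement of the results)
- 1\. Random eigenfunctions
- 2\. Feynman–Kac semigroup estimates
- 3\. Interacting particle approximations
- References

## Introduction

Del Moral and Miclo [10] proposed to compute the Lyapunov exponent of a Feynman–Kac semigroup as the growth rate of $N$ particles subject to mutation and selection. For discrete time models with a strong mixing property, they bounded the sampling error by $C/\sqrt N$ at all times. They cite motion among random obstacles as one of their motivations, and they ask how the method compares with other numerical techniques. This article determines what the method achieves in an infinite random medium that is renewed at every step. The exponent is then that of a discrete parabolic Anderson model or, equivalently, the free energy of a directed polymer [8].

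The theory has grown considerably since [10]. Rousset [16] obtained the optimal uniform rates in continuous time. Under mixing assumptions, a number of particles proportional to the time horizon controls the normalizing constant [7], and its logarithmic bias is of order $1/N$ per step, also in ergodic environments [4]. Noncompact spaces are treated by drift conditions in [18, 20]. All these results need a mechanism that mixes the state space or keeps the mass in a fixed region. A translation invariant medium provides neither, and a region of tiny mass may later carry almost all of it.

We obtain results of two kinds. First, the particle exponent remains consistent in every dimension, under a moment assumption alone. Second, and this is the main result, polynomial rates are lost: for the log-gamma potential on $\mathbb Z$, the long time error is exactly of order $(\log N)^{-2}$, and no other resampling rule improves this order. To our knowledge, the order of the population size bias had not been determined for any Feynman–Kac model in an infinite random medium on a lattice.

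The exponent has a simple heuristic explanation. The particles cannot represent sites whose relative mass is below $1/N$. Over a time $T$, logarithms of masses fluctuate on the Kardar–Parisi–Zhang scale $T^{1/3}$. The particles should therefore follow the exact flow for a time of order $(\log N)^3$, and lose an amount of order $\log N$ in each such period. This agrees with the $1/L$ correction predicted by Krug and Meakin [12] for a system of width $L$, if $L=(\log N)^2$. The same order $(\log N)^{-2}$ appears in the Brunet–Derrida velocity shift [6], proved in [5] for branching random walks with selection. There, distinct lineages evolve independently, and the analysis rests on a random walk in a strip. Here the lineages meet and share their environment. Our model also differs from the mean field polymers of [9], where $N$ is the number of transverse sites.

The main obstacle to a proof is that nothing is known about the shape of the particle cloud, which may split into distant clusters. We test the cloud against a random eigenfunction with a small spatial slope $\varepsilon/\log N$, which moves the analysis to the rightmost particle. In units of $(\log N)^{-2}$, the slope raises the eigenvalue by $O(\varepsilon^2)$, but it reveals a loss of at least $c\,\varepsilon^{3/2}$.

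The eigenfunctions are the stationary solutions discovered by Seppäläinen [17]. Random eigenfunctions were used for stable particle filters in [19]. Lemma 1.2 is the identity of Rains [15] and of Emrah, Janjigian and Seppäläinen [11], whose polymer version appears in [13]. The estimates of Section 2 are variants of known ones: see [1, 14] for general potentials and [3, 13, 17] for the log-gamma case. We prove them in the form we need. The new arguments are in Section 3.

### 0.1. Description of the models

Let $P$ be the transition kernel of the simple random walk on $\mathbb Z^d$. Let $G_n(x)=e^{V_n(x)}$, for $n\ge0$ and $x\in\mathbb Z^d$, be independent copies of a variable $G=e^V$. Put
$$Q_n(x,y)=G_n(x)P(x,y),\qquad Q_{p,n}=Q_p\cdots Q_{n-1},$$
$$\gamma_n=\delta_0Q_{0,n},\qquad Z_n=\gamma_n(1),\qquad \eta_n=\gamma_n/Z_n .$$
By Jensen's inequality $\mathbb E\log Z_n$ is superadditive. The Lyapunov exponent is
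$$\lambda=\lim_{n\to\infty}n^{-1}\mathbb E\log Z_n=\sup_{n\geq1}n^{-1}\mathbb E\log Z_n. \tag{1}$$
The *log-gamma model* is the case where $d=1$ and $1/G$ has the Gamma law with shape $2a>0$ and scale $1$. Then $\lambda=-\log2-\psi(a)$, where $\psi=\Gamma'/\Gamma$ [17].

All algorithms are adapted to a filtration $(\mathcal F_n)$ such that $G_n$ is $\mathcal F_{n+1}$-measurable and $(G_p)_{p\ge n}$ is independent of $\mathcal F_n$. In particular, they do not use the future of the medium.

A *particle model*, as in [10], is an adapted process $(\xi^1_n,\dots,\xi^N_n)$ with all particles started at $0$. Write $\eta_n^N$ for its empirical measure. Given $\mathcal F_n$ and $G_n$, the particles $\xi^i_{n+1}$ are independent with laws $K_n(\xi^i_n,\cdot)$. Here $K_n$ is any Markov kernel, measurable with respect to $\mathcal F_n$ and $G_n$, such that
$$\eta_n^NK_n=\eta_n^NQ_n/\eta_n^N(G_n).$$
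Multinomial selection followed by mutation is the basic example. The estimates are
$$Z_n^N=\prod_{p<n}\eta_p^N(G_p),\qquad \gamma_n^N=Z_n^N\eta_n^N,\qquad \lambda_n^N=n^{-1}\log Z_n^N .$$

Our lower bounds on the error concern a larger class. An *approximation of resolution $N$* is an adapted sequence of nonzero finite measures $\gamma_n^N$, with $\gamma_0^N=\delta_0$, such that

- **(A1)** $\mathbb E[\gamma^N_{n+1}(x)\mid\mathcal F_n,G_n]\le\gamma_n^NQ_n(x)$ for all $x$;
- **(A2)** every atom of $\gamma_n^N$ has mass at least $\gamma^N_n(1)/N$.

We again write $Z^N_n=\gamma^N_n(1)$ and $\lambda^N_n=n^{-1}\log Z^N_n$. Particle models belong to this class, with equality in (A1). So do the residual, stratified and systematic resampling schemes.

The conditional law of an $\mathcal F_{n+1}$-measurable variable given $(\mathcal F_n,G_n)$ is unchanged if we also condition on the whole medium. Hence (A1) and Jensen's inequality give
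$$\mathbb E[\gamma_n^N(x)\mid (G_p)_{p\geq 0}]\le\gamma_n(x),\qquad \mathbb E\lambda_n^N\le n^{-1}\mathbb E\log Z_n\le\lambda. \tag{2}$$

The constants $c,C>0$ depend only on $d$ and the law of $V$, and may change from line to line. A parameter written as a subscript indicates a further dependence.

### 0.2. Statement of the results

**Theorem 0.1** (general potentials). *Let $d\ge1$ and $\mathbb E\,e^{|V|}<\infty$. For every particle model and all $n\ge2$, $N\ge3$,*
$$0\le\lambda-\mathbb E\lambda_n^N\le C\Big(\sqrt{\frac{\log n}{n}}+\frac{\log\log N}{\log N}\Big).$$
*Moreover, $\liminf_n\lambda_n^N\ge\lambda-C\log\log N/\log N$ almost surely.*

**Theorem 0.2** (log-gamma potential). *In the log-gamma model, for every particle model and all $n\ge1$, $N\ge2$,*
$$c\Big(\frac1{n^{2/3}}+\frac1{(\log N)^2}\Big)\le\lambda-\mathbb E\lambda_n^N\le C\Big(\frac1{n^{2/3}}+\frac1{(\log N)^2}\Big),$$
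*and almost surely*
$$\lambda-\frac C{(\log N)^2}\le\liminf_{n\to\infty}\lambda_n^N\le\limsup_{n\to\infty}\lambda_n^N\le\lambda-\frac c{(\log N)^2}.$$
*The two inequalities involving $c$ hold for every approximation of resolution $N$.*

**Theorem 0.3** (critical population size). *In the log-gamma model, let $n\to\infty$ and $N=N(n)\ge2$. For particle models, in probability,*
$$\frac{Z_n^N}{Z_n}\longrightarrow\begin{cases}1&\text{if } n^{-1/3}\log N\to\infty,\\ 0&\text{if } n^{-1/3}\log N\to0.\end{cases}$$
*The second limit holds for all approximations of resolution $N$.*

**Remark 0.4.** For the log-gamma model, this gives a comparison of the kind requested in [10]. Run the exact recursion for $N$ steps, keep only the heaviest atom, and repeat. This deterministic method satisfies (A1) and stores at most $N+1$ atoms. By Proposition 2.2(ii) and the law of large numbers, its long time error is $O(N^{-2/3})$. The slow rate in Theorem 0.2 is therefore caused by the limited range of the weights, rather than by the limited memory.

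## 1. Random eigenfunctions

In a medium that changes with time, the role of the ground state is played by positive solutions of $h_p=Q_ph_{p+1}$. This section concerns the log-gamma model. Section 1.1 describes a family of such solutions, and Section 1.2 bounds their fluctuations.

### 1.1. Stationary solutions

For $|u|<a$, set
$$\Lambda(u)=-\log2-\tfrac12[\psi(a+u)+\psi(a-u)],\qquad \theta(u)=\tfrac12[\psi(a+u)-\psi(a-u)].$$
The function $\Lambda$ is even and $\theta$ is odd. We write $\lambda=\Lambda(0)$; Corollary 2.3(a) will confirm that this agrees with (1). Since $\psi'>0>\psi''$, for $0\le u\le 3a/4$ we have
$$cu^2\le\Lambda(u)-\lambda\le Cu^2,\qquad cu\le\theta(u)\le Cu. \tag{3}$$

Let $\nu_u$ be the law of $\log(B/A)$, where $A$ and $B$ are independent Gamma variables with shapes $a-u$ and $a+u$. Its mean is $2\theta(u)$, and its density is proportional to $e^{(a+u)w}(1+e^w)^{-2a}$. Thus
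$$\frac{d\nu_v}{d\nu_u}(w)=\exp\Big((v-u)w-2\int_u^v\theta\Big). \tag{4}$$
A *$u$-walk* is a random function $S$ on $2\mathbb Z$ or on $2\mathbb Z+1$ whose increments $S(x+2)-S(x)$ are independent with law $\nu_u$. Walks used as terminal conditions are independent of the medium and of the algorithm. Sites are always understood to have the appropriate parity.

**Lemma 1.1** [17]. *Let $S$ be a $u$-walk, and let $h_p=Q_{p,n}(e^S)$ for $p\le n$. Then each $\log h_p$ is a $u$-walk, and*
$$\mathbb E\log\frac{h_p(x)}{h_q(y)}=(q-p)\Lambda(u)+(x-y)\theta(u). \tag{5}$$
*For each $z$, the ratios $h_{p+1}(z+p+1)/(2h_p(z+p))$, $0\le p<n$, are independent Gamma variables with shape $a+u$.*

*Proof.* Put
$$A_p(x)=\frac{h_{p+1}(x-1)}{2h_p(x)},\qquad B_p(x)=\frac{h_{p+1}(x+1)}{2h_p(x)}.$$
Their sum is $1/G_p(x)$, and $\log(B_p(x)/A_p(x))$ is an increment of $\log h_{p+1}$. Suppose that $\log h_{p+1}$ is a $u$-walk. It is independent of $G_p$. By the beta-gamma algebra, the variables $A_p(x)$ and $B_p(x)$, as $x$ varies, are independent Gamma variables with shapes $a-u$ and $a+u$. Since $h_p(x+2)/h_p(x)=B_p(x)/A_p(x+2)$, the function $\log h_p$ is a $u$-walk. Backward induction gives the first claim, and taking means of logarithms gives (5).

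For the last claim, we show by backward induction on $p$ that the increments of $\log h_p$ on $(-\infty,z+p]$ and the variables $B_q(z+q)$, $p\le q<n$, are all independent. The pairs $(A_p(x),B_p(x))$ with $x\le z+p$ depend only on $G_p$ and the increments of $\log h_{p+1}$ on $(-\infty,z+p+1]$. The increments of $\log h_p$ on $(-\infty,z+p]$ are formed from these pairs without using $B_p(z+p)$. This proves the induction step. $\square$

Let $S^{u,v}$ be the function on $2\mathbb Z$ that vanishes at $0$ and has independent increments, with law $\nu_u$ to the left of $0$ and law $\nu_v$ to the right.

**Lemma 1.2** [11, 13, 15]. *For $|u|,|v|<a$ and $|z|\le n$ with $n+z$ even,*
$$\mathbb E\Big[\big(Q_{0,n}(e^{S^{u,v}})(z)\big)^{u-v}\Big]=\exp\int_v^u\big(n\Lambda(w)+z\theta(w)\big)\,dw. \tag{6}$$

*Proof.* Only $(n+z)/2$ increments to the right of $0$ are involved. Change their law to $\nu_u$ by (4). In the notation of Lemma 1.1, the left side becomes
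$$e^{-(n+z)\int_u^v\theta}\ \mathbb E\Big[\Big(\frac{h_n(z+n)}{h_0(z)}\Big)^{v-u}\Big]=e^{-(n+z)\int_u^v\theta}\Big(2^{v-u}\frac{\Gamma(a+v)}{\Gamma(a+u)}\Big)^n .$$
It remains to use $\log2+\psi(a+w)=\theta(w)-\Lambda(w)$. $\square$

For a nonzero measure $\mu$ with finite support in one parity class, define
$$\Psi_u(\mu)=\mathbb E\log\mu(e^S),$$
where $S$ is a $u$-walk normalized by $\mathbb ES(x)=\theta(u)x$. The value is the same for all such normalizations. When $\mu$ is random, the expectation is over $S$ only. Multiplying $\mu$ by $t$ adds $\log t$ to $\Psi_u$, and translating it by $x$ adds $\theta(u)x$. Lemma 1.1 and Jensen's inequality give, respectively,
$$\mathbb E\Psi_u(\mu Q_{0,n})=\Psi_u(\mu)+n\Lambda(u),\qquad \Psi_u(\mu)+\Psi_{-u}(\mu)\ge2\log\mu(1). \tag{7}$$

### 1.2. Tail estimates

We measure upper tails by
$$\|X\|_+=\inf\{r>0:\mathbb E\exp(X^+/r)\le2\}.$$
This quantity is monotone and subadditive. Up to constants, $\|X\|_+\le r$ is equivalent to $\mathbb P(X\ge tr)\le Ce^{-ct}$ for all $t>0$. If $\|X_j\|_+\le Kr$ for all $j\in\mathbb Z$, union bounds give, for every $\rho>0$,
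$$\big\|\max_{1\le j\le m}X_j\big\|_+\le CKr\log(2m),\qquad \big\|\sup_j\,(X_j-\rho r|j|^{1/4})\big\|_+\le C_{K,\rho}\,r. \tag{8}$$

Let $|u|,|v|\le a/2$ and $\bar S=S^{u,v}-\mathbb ES^{u,v}$. For $r\ge1$ and $c_\rho$ small enough, $\exp\{(c_\rho/r)(\pm\bar S(x)-\rho|x|/r)\}$ is a supermartingale in $|x|$ on each half-line. Therefore
$$\big\|\sup_x\,(|\bar S(x)|-\rho|x|/r)\big\|_+\le C_\rho\, r. \tag{9}$$

In the next two lemmas, $h_p=Q_{p,T}(e^{S^{u,u}})$ and $\zeta(p,x)=\log h_p(x)-\mathbb E\log h_p(x)$.

**Lemma 1.3.** *Let $r\ge1$ and $|u|\le\min(K/r,a/2)$. If $0\le q-p\le r^3$ and $|x-y|\le r^2$, then $\|\zeta(p,x)-\zeta(q,y)\|_+\le C_Kr$.*

*Proof.* By (9), applied to the walk $\log h_q$, we may assume that $z=x-y$ satisfies $|z|\le1$. Put $n=q-p$; parity gives $|z|\le n$. The ratio $h_p(x)/h_q(y)$ has the law of $W=Q_{0,n}(e^{S^{u,u}})(z)$.

Let $s=\min(1,a/4)/r$. Split $W=W_++W_-$ according to whether the endpoint is nonnegative or negative. The law of $W_+$ is unchanged if $S^{u,u}$ is replaced by $S^{u+s,u}$. That of $W_-$ is unchanged if it is replaced by $S^{u,u-s}$. By (6) and (3),
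$$\mathbb EW^s\le\mathbb EW_+^s+\mathbb EW_-^s\le2\exp\big(s[n\Lambda(u)+z\theta(u)]+C_K\big).$$
In view of (5), this is the claim. $\square$

**Lemma 1.4.** *Let $\ell=2^m\ge2$, $T=\ell^3$ and $|u|\le\min(K/\ell,a/2)$. Then*
$$\big\|\sup_{0\le p\le T,\ x}(\zeta(p,x)-|x|/\ell)\big\|_+\le C_K\ell .$$

*Proof.* On the box $[0,T]\times[0,\ell^2)$, define
$$\pi_k(p,x)=\big(8^k\lceil p/8^k\rceil,\ 4^k\lfloor x/4^k\rfloor\big),\qquad 0\le k\le m.$$
These maps preserve the lattice $\{p+x\text{ even}\}$, and $\pi_k$ takes at most $2\cdot32^{m-k}$ values. The point $\pi_{k+1}$ is determined by $\pi_k$ and is not earlier in time. Lemma 1.3, with $r=2^{k+1}$, and (8) give
$$\|\max(\zeta\circ\pi_k-\zeta\circ\pi_{k+1})\|_+\le C_K(m-k)2^k,\qquad k<m.$$
Finally, $\pi_m$ takes only the values $(0,0)$ and $(T,0)$. Summing over $k$, we obtain $\|\max\zeta-\zeta(T,0)\|_+\le C_K\ell$ on the box.

The same bound holds on each translate of the box by $j\ell^2$, with $\zeta(T,j\ell^2)=\bar S(j\ell^2)$ in place of $\zeta(T,0)$. On that translate, $|x|/\ell\ge(|j|-1)\ell$. We conclude by (8) and (9) with $\rho=1/2$. $\square$

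## 2. Feynman–Kac semigroup estimates

This section collects what we need about the exact flow. Section 2.1 treats general potentials and Section 2.2 the log-gamma model.

A *bounded subsolution* on $[0,T]$ is a family of nonnegative functions $f_0,\dots,f_T$, depending only on the medium, such that
$$f_p\le Q_pf_{p+1}\quad(p<T),\qquad f_p\le e^{-\lambda p}\quad(p\le T).$$
The largest one is given by $f^*_T=e^{-\lambda T}$ and $f_p^*=\min(e^{-\lambda p},Q_pf^*_{p+1})$. Its law is invariant under spatial translations. Our upper bounds on the error will follow from the condition
$$(\mathcal C_{T,D})\qquad\qquad \mathbb P\big(f_0^*(0)<e^{-D}\big)\le10^{-4}.$$

### 2.1. General potentials

**Proposition 2.1.** *If $\mathbb E\,e^{|V|}<\infty$, then $(\mathcal C_{T,D})$ holds whenever $T\ge2$ and $D\ge C\sqrt{T\log T}$.*

*Proof.* We start with the concentration argument of [14]. Let $b=\mathbb E(G+1/G)$. For $p<n$, write $Z_n=Z'\,\pi(G_p)$, where $Z'$ is obtained by replacing $G_p$ by $1$ and $\pi$ is a probability measure. Both $Z'$ and $\pi$ depend only on the other layers. Given these layers, $e^{|\log\pi(G_p)|}$ has mean at most $b$.

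Let $\Delta_p$ be the martingale increment of $\log Z_n$ produced by revealing $G_p$. Jensen's inequality gives $\mathbb E[e^{|\Delta_p|}\mid G_0,\dots,G_{p-1}]\le b^2$. Hence
$$\mathbb E\exp\big(t(\log Z_n-\mathbb E\log Z_n)\big)\le e^{b^2t^2n},\qquad|t|\le1.$$
Take $t=\sqrt{\log T/T}$. For any family of at most $(3T)^{d+1}$ variables, each distributed as some $Z_n$ with $n\le T$, we get
$$\mathbb E\max|\log Z-\mathbb E\log Z|\le C\sqrt{T\log T}. \tag{10}$$
Since $Z_{2T}\le Z_T\max_{|x|_1\le T}Q_{T,2T}(1)(x)$, this yields $\mathbb E\log Z_{2T}\le2\mathbb E\log Z_T+C\sqrt{T\log T}$. Iterating, we find $\mathbb E\log Z_T\ge\lambda T-C\sqrt{T\log T}$.

Now put $f_p(x)=e^{-\lambda T-D/2}Q_{p,T}(1)(x)\,1_{|x|_1\le p}$, which satisfies $f_p\le Q_pf_{p+1}$. By (1), (10) and Markov's inequality, with probability at least $1-10^{-4}$ we have both $f_p\le e^{-\lambda p}$ for all $p$ and $f_0(0)\ge e^{-D}$. On that event $f^*\ge f$. $\square$

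### 2.2. The log-gamma potential

**Proposition 2.2.** *Let $M,b>0$. For all sufficiently large $T$, with $\ell=T^{1/3}$, the following hold.*

*(i) There is a variable $U\ge0$ with $\|U\|_+\le C_M\ell$ such that, for all $0\le p\le T$ and $x,y\in\mathbb Z$,*
$$\log Q_{p,T}(x,y)\le\lambda(T-p)+U+\ell\,|y/\ell^2|^{1/4}-M|x-y|/\ell. \tag{11}$$

*(ii) There is a site $y_b$, depending only on $G_0,\dots,G_{T-1}$, such that*
$$\mathbb P(y_b\ge b\ell^2)\ge0.99,\qquad \big\||y_b|\big\|_+\le C_b\ell^2,\qquad\|\lambda T-\log Q_{0,T}(0,y_b)\|_+\le C_b\ell .$$

*Proof.* (i) We prove (11) for arbitrary $M$, with a factor $1/2$ in front of the third term, when $\ell$ is a power of $2$. The general case follows by increasing $T$ and shifting time. By a shift of one site, it is enough to treat even $y$.

Let $J=[0,\ell^2)\cap2\mathbb Z$. Choose $u$ with $\theta(u)=(M+1)/\ell$, and let $S=S^{u,u}$. We have $1_J\le\exp(S-\min_JS)$ and $T(\Lambda(u)-\lambda)\le C_M\ell$. Hence, for $x\le0$,
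$$\log Q_{p,T}(1_J)(x)\le\lambda(T-p)+C_M\ell-\min_JS+\zeta(p,x)-(M+1)|x|/\ell .$$
For $x\ge0$ we use $-u$ instead. Lemma 1.4 and (9) show that
$$U_0=\sup_{p,x}\big(\log Q_{p,T}(1_J)(x)-\lambda(T-p)+M|x|/\ell\big)$$
satisfies $\|U_0\|_+\le C_M\ell$. Let $U_j$ be the translate of $U_0$ by $j\ell^2$. For $y\in J+j\ell^2$,
$$\log Q_{p,T}(x,y)\le\lambda(T-p)+U_j+M\ell-M|x-y|/\ell,$$
and $|j|\le|y|/\ell^2+1$. The second bound in (8) completes the proof.

(ii) Put $q(y)=\log Q_{0,T}(0,y)-\lambda T$. Applying (i) with $M+1$, we obtain
$$q(y)\le U^{(M)}-M|y|/\ell\quad\text{for all }y,\qquad \|U^{(M)}\|_+\le C_M\ell. \tag{12}$$
Fix $k\ge1$, and set $u=k/\ell$ and $v=(k+1)/\ell$. Let $z\in\{0,1\}$ have the parity of $T$, and put
$$W=\sum_yQ_{0,T}(0,y)\exp S^{u,v}(y+z).$$
By (6) and (3), $\mathbb EW^{-1/\ell}\le\exp(-\lambda T/\ell-ck^2)$. By (9) and (3),
$$S^{u,v}(y+z)\le U'+|y|/\ell+C_1(k+1)y^+/\ell,\qquad\|U'\|_+\le C\ell .$$
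Let $m$ be the maximum of $q(y)+|y|/\ell+C_1(k+1)y^+/\ell$, and let $\hat y$ be the leftmost maximizer. The sum defining $W$ has $T+1$ terms, so
$$\|ck^2\ell-m\|_+\le C\ell. \tag{13}$$
Here $c$, $C$ and $C_1$ do not depend on $k$, provided $T$ is large.

With $M=C_1(k+1)+2$, (12) gives $|\hat y|/\ell\le U^{(M)}-m$. Together with (13), this bounds $\||\hat y|\|_+$ by $C_k\ell^2$, and then $\|-q(\hat y)\|_+$ by $C_k\ell$.

With $M=1$, (12) gives $C_1(k+1)\hat y^+/\ell\ge m-U^{(1)}$. The right side is at least $(ck^2-C)\ell$ with probability at least $0.99$. Choose $k$ large in terms of $b$, and set $y_b=\hat y$. $\square$

**Corollary 2.3.** *In the log-gamma model, for all $T\ge1$ and $\ell=T^{1/3}$:*

*(a) $\|\lambda T-\log Z_T\|_++\|\max_{p\le T}(\log Z_p-\lambda p)\|_+\le C\ell$;*

*(b) $(\mathcal C_{T,D})$ holds whenever $D\ge C\ell$;*

*(c) $\lambda T-\mathbb E\log Z_T\ge c\ell$.*

*Proof.* In (a) and (b) we may assume that $T$ is large.

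(a) The first term is bounded by Proposition 2.2(ii). For the second, let $\widetilde Q$ be built from the reversed medium $\widetilde G_j=G_{T-j}$. For $p<T$ we have $Z_{p+1}=G_0(0)\sum_x\widetilde Q_{T-p,T}(x,0)$. Apply (11) with $y=0$ to the at most $T$ nonzero terms.

(b) Take $f_p(x)=e^{-\lambda T-D/2}Q_{p,T}(x,y_1)$. By Proposition 2.2, if $D/\ell$ is large enough, then with probability at least $1-10^{-4}$ we have $f_p\le e^{-\lambda p}$ for all $p$ and $f_0(0)\ge e^{-D}$.

(c) By (7), the left side equals $\mathbb E\Psi_0(\eta_T)$. Since $\eta_T$ is not a Dirac mass, Jensen's inequality gives $\Psi_0(\eta_T)>0$. We may therefore assume that $T$ is large.

Use (a), Proposition 2.2(ii) and its mirror image. For some constant $K$, with probability at least $1/2$, the measure $\eta_T$ has an atom of mass at least $e^{-K\ell}$ in each of $(-\infty,-\ell^2]$ and $[\ell^2,\infty)$. One of these atoms, say $y$, is at distance at least $\ell^2$ from a heaviest atom $x$. Keeping only $x$ and $y$, and integrating over $S$, we get
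$$\Psi_0(\eta_T)\ge-\log(T+1)+\mathbb E\big(S(y)-S(x)-K\ell\big)^+ .$$
By the central limit theorem, this is at least $c\ell$. $\square$

## 3. Interacting particle approximations

Section 3.1 turns condition $(\mathcal C_{T,D})$ into an upper bound on the error. Section 3.2 proves the matching lower bound in the log-gamma model. Section 3.3 deals with the critical population size.

### 3.1. Upper bounds on the error

We consider a particle model, and assume only that $\lambda$ and $\mathbb E(1/G)$ are finite. Put $Y_p=\log Z_p^N-\lambda p$. By Jensen's inequality,
$$\mathbb E[e^{Y_p-Y_{p+1}}\mid\mathcal F_p]\le e^\lambda\,\mathbb E(1/G). \tag{14}$$
The next two results hold for an arbitrary initial configuration. Their proofs therefore also apply from any time $p$ onwards, conditionally on $\mathcal F_p$.

**Lemma 3.1.** *Let $f$ be a bounded subsolution on $[0,T]$, and let $H,m>0$. Outside an event of probability at most $Te^{2H}/(Nm^2)$,*
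$$\gamma_p^N(f_p)\ge\gamma_0^N(f_0)-m\qquad\text{for all }p\le T\text{ such that }\max_{j\le p}Y_j\le H.$$
*If $f_j=Q_jf_{j+1}$ for all $j<T$, the conclusion can be strengthened to $|\gamma_p^N(f_p)-\gamma_0^N(f_0)|\le m$.*

*Proof.* Let $\mathcal G_p$ be generated by $\mathcal F_p$ and the whole medium. The variable $Y_{p+1}$ is $\mathcal G_p$-measurable. Given $\mathcal G_p$, the difference
$$\Delta_{p+1}=\gamma^N_{p+1}(f_{p+1})-\gamma_p^NQ_p(f_{p+1})$$
is $Z^N_{p+1}$ times a centered average of $N$ independent variables with values in $[0,e^{-\lambda(p+1)}]$. Its conditional variance is at most $e^{2Y_{p+1}}/N$. Apply Kolmogorov's maximal inequality to the martingale $\sum_{j\le p}\Delta_j1_{Y_j\le H}$. $\square$

Lemma 3.1 gives no information once the total mass has grown unusually fast, which may happen when the cloud is spread out. Such growth is a gain, however, and the argument can be restarted at that moment.

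**Proposition 3.2.** *There is a constant $D_0$ with the following property. If $(\mathcal C_{T,D})$ holds with $D\ge D_0$, $T\le e^D$ and $N\ge e^{8D}$, then for all $n$,*
$$\mathbb E\exp(-Y_n/(2D))\le\exp(2\lceil n/T\rceil). \tag{15}$$

*Proof.* Put $H=2D$. Let $\sigma$ be the first time at which $|Y_p|>H$, and let $B=\{\sigma\le T,\ Y_\sigma<-H\}$.

By translation invariance, the expected fraction of initial particles at which $f_0^*<e^{-D}$ is at most $10^{-4}$. Thus $\gamma_0^N(f_0^*)\ge e^{-D}/2$ with probability at least $1-2\cdot10^{-4}$. Apply Lemma 3.1 with $m=e^{-D}/4$, and note that $e^{Y_p}\ge\gamma_p^N(f_p^*)$ and $e^{-D}/4\ge e^{-H}$. For $D_0$ large, we obtain
$$\mathbb P(B)\le2\cdot10^{-4}+16\,Te^{6D}/N\le3\cdot10^{-4}.$$

Let $R=\max_{p<T}(Y_p-Y_{p+1})^+$. By (14), $\mathbb Ee^R\le1+CT\le e^H$, and hence $\mathbb Ee^{2R/H}\le e^2$. On $B$ we have $Y_\sigma\ge-H-R$. The Cauchy–Schwarz inequality now gives
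$$\mathbb E[e^{-Y_\sigma/H};\,\sigma\le T]\le e^{-1}+e^2\sqrt{3\cdot10^{-4}}\le\tfrac12. \tag{16}$$

Let $\kappa$ be the smallest constant that almost surely bounds $\mathbb E[e^{-(Y_{p+t}-Y_p)/H}\mid\mathcal F_p]$ for all $p\ge0$ and $t\le T$. It is finite by (14). Distinguish the cases $\sigma>t$ and $\sigma\le t$, and condition on $\mathcal F_\sigma$ in the second. Then (16) gives $\mathbb Ee^{-Y_t/H}\le e+\kappa/2$.

The same reasoning applies from every time $p$, so $\kappa\le e+\kappa/2$. Hence $\kappa\le2e\le e^2$, and (15) follows by conditioning on successive blocks. $\square$

*Proof of Theorem 0.1 and of the bounds involving $C$ in Theorem 0.2.* Under the assumptions of Proposition 3.2, Jensen's inequality and the Borel–Cantelli lemma give, respectively,
$$\lambda-\mathbb E\lambda_n^N\le8D/T\quad(n\ge T),\qquad\liminf_n\lambda_n^N\ge\lambda-4D/T\quad\text{a.s.} \tag{17}$$

Set $D(T)=K\sqrt{T\log T}$ in the general case and $D(T)=KT^{1/3}$ in the log-gamma case. For $K$ large, Proposition 2.1 and Corollary 2.3(b) give $(\mathcal C_{T,D(T)})$, together with $D(T)\ge D_0$ and $T\le e^{D(T)}$.

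Let $T_N$ be the largest $T$ such that $8D(T)\le\log N$. Its order is $(\log N)^2/\log\log N$ in the first case and $(\log N)^3$ in the second. Use the first bound of (17) with $T=\min(n,T_N)$, and the second with $T=T_N$. The finitely many $N$ for which no such $T$ exists are covered by (14). The bias is nonnegative by (2). $\square$

### 3.2. Lower bounds on the error

We now consider the log-gamma model and an arbitrary approximation of resolution $N$. Our goal is the following fractional moment bound.

**Proposition 3.3.** *For every $N\ge2$ there is $s\in[c/\log N,\,C/\log N]$ such that, for all $n$,*
$$\mathbb E\big[(e^{-\lambda n}Z_n^N)^s\big]\le C\exp\big(-cn/(\log N)^3\big). \tag{18}$$

Let $T$ be the smallest even integer such that $\ell=T^{1/3}\ge\max(\log N,\ell_0)$. The constant $\ell_0$ will be chosen last.

We study one block of length $T$, conditionally on the past. Take the start of the block as the origin of time and the rightmost atom as the origin of space, and divide by the total mass. By (A2), the block then starts from a probability measure $\mu$ such that
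$$\mu\text{ has finite support in }2\mathbb Z\cap(-\infty,0],\qquad\mu(0)\ge e^{-\ell}. \tag{19}$$
Write $\mu_t=\mu Q_{0,t}$ for the exact flow and $\gamma_t^N$ for the approximation, both started from $\mu$. All estimates below are uniform in $\mu$.

#### 3.2.1. A site missed by the approximation

For $K\ge1$, define
$$\varphi(t)=\min(|t|,|t|^{1/4}),\qquad g(t)=\begin{cases}K\varphi(t),&t\le0,\\ \min(Kt,\,K+1-t),&t\ge0.\end{cases}$$

**Lemma 3.4.** *There is $K$, depending only on $a$, with the following property for all large $\ell$. On an $\mathcal F_T$-measurable event of probability at least $1/2$, there is an $\mathcal F_T$-measurable site $x_*\in2\mathbb Z$ such that*
$$\gamma_T^N(x)\le\mu_T(x_*)\exp\Big(\ell\Big[g\Big(\frac{x-x_*}{\ell^2}\Big)-3\Big]\Big)\qquad\text{for all }x. \tag{20}$$

*Proof.* Write $t=x/\ell^2$. By (11) with $M=3$, and by (19),
$$\log\mu_T(x)\le\lambda T+U+\ell(|t|^{1/4}-3t^+).$$
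By (A1) and Markov's inequality, with probability at least $1-Ce^{-\ell}$ we have $\gamma_T^N(x)\le e^\ell(1+x^2)\mu_T(x)$ for all $x$. Also, $\log(1+x^2)\le\ell(1+|t|^{1/4})$ when $\ell$ is large. Hence there is a constant $K_1$ such that, with probability at least $0.9$,
$$\log\gamma_T^N(x)\le\lambda T+\ell\big(K_1+2(t^-)^{1/4}-t^+\big)\qquad\text{for all }x. \tag{21}$$

Next we use $\mu_T\ge e^{-\ell}Q_{0,T}(0,\cdot)$ and apply Proposition 2.2(ii) twice. There is $K_2\ge1$ such that, with probability at least $0.9$, some site $y$ satisfies
$$|y|\le K_2\ell^2,\qquad\mu_T(y)\ge e^{\lambda T-K_2\ell}.$$
Put $b=K_1+K_2+5$. There is $K_3\ge K_2$ such that, with probability at least $0.9$, some site $y'$ satisfies
$$b\ell^2\le y'\le K_3\ell^2,\qquad\mu_T(y')\ge e^{\lambda T-K_3\ell}.$$
On the intersection of these three events, we distinguish two cases.

- Suppose that $\gamma_T^N$ has an atom in $[(b-1)\ell^2,\infty)$. By (21), its mass is at most $e^{\lambda T-(K_2+4)\ell}$. By (A2) and $N\le e^\ell$, the total mass of $\gamma^N_T$ is then at most $e^{-3\ell}\mu_T(y)$. We set $x_*=y$.
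- Otherwise, $\gamma_T^N$ vanishes within distance $\ell^2$ of $y'$. We set $x_*=y'$.

Put $\tau=(x-x_*)/\ell^2$. In both cases (20) holds for $|\tau|\le1$, since $g\ge0$ there. For the other sites, $|t-\tau|\le K_3$, and (21) gives
$$\ell^{-1}\log\big(\gamma_T^N(x)/\mu_T(x_*)\big)\le K_1+4K_3+2(\tau^-)^{1/4}-\tau^+ .$$
For $|\tau|\ge1$, this is at most $g(\tau)-3$ if $K=K_1+4K_3+5$. $\square$

#### 3.2.2. A peak of the eigenfunction

We keep this value of $K$. The next lemma bounds from below the probability that an eigenfunction has a sufficiently sharp peak at a prescribed site.

**Lemma 3.5.** *There is $c_0>0$ such that the following holds for every $\varepsilon\in(0,1/4]$ and all $\ell\ge\ell_0(\varepsilon)$. If $\theta(u)=\varepsilon/\ell$ and $S=S^{u,u}$, then*
$$\mathbb P\Big(S(x)\le\ell\big[1-(g+\varphi)(x/\ell^2)\big]\ \text{ for all }x\in2\mathbb Z\Big)\ge c_0\,\varepsilon^{3/2}. \tag{22}$$

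*Proof.* Fix $\varepsilon$. By the invariance principle, $S(\ell^2t)/\ell$ converges in law on compact intervals to $W(t)+\varepsilon t$. Here $W$ is a two-sided Brownian motion with variance $\psi'(a)$ per unit time. We first treat this limit, whose two halves are independent.

For the left half, let $\mathbb W$ be the law of $(W(t))_{t\ge0}$, and let $E$ be the set of paths $w$ such that $\sup_{t\ge0}(w(t)-\varepsilon t)<1$. Then
$$\mathbb W(E)=1-e^{-2\varepsilon/\psi'(a)}\ge c\varepsilon .$$
The probability we need is $\mathbb W'(E)$, where $\mathbb W'$ is the law of $W+(K+1)\varphi$. We have $\varphi(0)=0$ and $\int_0^\infty\varphi'^2<\infty$. By the Cameron–Martin theorem, $L=d\mathbb W'/d\mathbb W$ exists and has finite negative moments, which do not depend on $\varepsilon$. Hölder's inequality gives
$$\mathbb W(E)\le\mathbb W'(E)^{2/3}\,\mathbb W(L^{-2})^{1/3},$$
so $\mathbb W'(E)\ge c\varepsilon^{3/2}$.

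For the right half, put $w(t)=g(t)+\varphi(t)+t/4$. This function is continuous, vanishes at $0$, and satisfies $w'\le-1/2$ on $(1,\infty)$. With positive probability, $|W+w|<1/4$ on $[0,1]$. Independently, with positive probability, $W+w$ never rises by $1/2$ above its value at time $1$. So the constraint on the right holds strictly, with a probability bounded below independently of $\varepsilon$.

We return to the walk. If $t_0$ is large, a violation of the constraint at some $|x|\ge t_0\ell^2$ requires $|\bar S(x)|\ge\varepsilon|x|/(2\ell)$. By (9) with $\rho=\varepsilon/4$, the probability of this event tends to $0$ as $t_0\to\infty$, uniformly in $\ell$. On $[-t_0,t_0]$, the strict constraint defines an open set of paths. The portmanteau theorem gives (22). $\square$

#### 3.2.3. Fractional moments

*Proof of Proposition 3.3.* Let $\theta(u)=\varepsilon/\ell$, with $\varepsilon\le1/4$ to be chosen. For $t\le T$, let $S$ be a $u$-walk on the parity class of $t$, normalized by $S(z)=\theta(u)z$ at the site $z\in\{0,1\}$ of that class. Put
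$$X=\log\mu_t(e^S)-\Psi_u(\mu)-t\Lambda(u),\qquad R=\frac{\gamma_t^N(e^S)}{\mu_t(e^S)}.$$
By (7), $\mathbb EX=0$, and by (A1), $\mathbb ER\le1$. Since $S$ is independent of $\mathcal F_t$,
$$\Psi_u(\gamma_t^N)-\Psi_u(\mu)-t\Lambda(u)=\mathbb E[X+\log R\mid\mathcal F_t].$$
Let $s=\delta/\ell$ with $0<\delta\le1/4$. Jensen's inequality, the Cauchy–Schwarz inequality and (3) give
$$\mathbb E\exp\big(s[\Psi_u(\gamma_t^N)-\Psi_u(\mu)-\lambda t]\big)\le e^{C\delta\varepsilon^2}\,(\mathbb Ee^{2sX})^{1/2}\,(\mathbb ER^{2s})^{1/2}. \tag{23}$$

*The factor involving $X$.* Let $h=Q_{0,t}(e^S)$. By (19),
$$\log\mu_t(e^S)\le\log h(0)+\sup_{x\le0}\log\frac{h(x)}{h(0)}.$$
The function $\log h$ is a $u$-walk, with slope $\varepsilon/\ell$. By (9) with $\rho=\varepsilon$, the supremum has $\|\cdot\|_+$ at most $C_\varepsilon\ell$. The same bound and (19) give $-\ell\le\Psi_u(\mu)\le C_\varepsilon\ell$. With Lemma 1.3, we obtain $\|X\|_+\le C_\varepsilon\ell$. Since $\mathbb ER^{2s}\le1$, the right side of (23) is bounded by a constant for all $t\le T$, once $\delta$ is small in terms of $\varepsilon$.

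For $t=T$ we also have
$$\log\mu_T(e^S)\ge-\ell+\log Q_{0,T}(0,y_1)+S(y_1).$$
Proposition 2.2(ii) and (9) then give $\|-X\|_+\le C_\varepsilon\ell$. As $X$ is centered, it follows that for $\delta$ small in terms of $\varepsilon$,
$$\mathbb Ee^{2sX}\le\exp(C_\varepsilon\delta^2). \tag{24}$$

*The factor involving $R$, for $t=T$.* Given $\mathcal F_T$, on the event of Lemma 3.4, the function $S(x_*+\cdot)-S(x_*)$ has the law of $S^{u,u}$. If it satisfies the constraint in (22), then (20) gives
$$\gamma_T^N(e^S)\le\mu_T(x_*)e^{S(x_*)}\,e^{-2\ell}\sum_{x\in2\mathbb Z}e^{-\ell\varphi(x/\ell^2)}\le e^{-\ell}\mu_T(e^S),$$
because the sum is at most $C\ell^2$. Hence $\mathbb P(R\le e^{-\ell})\ge c_0\varepsilon^{3/2}/2$.

For $\ell\ge4$ we have $e^{-2\delta}\le1-3\delta/2\le1-2s-\delta$. Together with the concavity of $r\mapsto r^{2s}$, this shows that
$$r^{2s}\le1-2s+2sr-\delta\,1_{r\le e^{-\ell}},\qquad r\ge0.$$
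Therefore
$$\mathbb ER^{2s}\le1-\delta c_0\varepsilon^{3/2}/2. \tag{25}$$

*Conclusion.* By (24) and (25), for $t=T$ the right side of (23) is at most
$$\exp\big(\delta\,[\,C\varepsilon^2+C_\varepsilon\delta-c_0\varepsilon^{3/2}/4\,]\big).$$
The constants $C$ and $c_0$ do not depend on $\varepsilon$. We first choose $\varepsilon$ and then $\delta$ so that the bracket is negative. We then choose $\ell_0$ large enough for all the preceding estimates. Each full block now contributes a factor at most $e^{-c}$.

The increments of $\Psi_u$ are unaffected by the translation and normalization that led to (19), and $\Psi_u(\delta_0)=0$. Returning to the original approximation and conditioning on successive blocks, we get
$$\mathbb E\exp\big(s[\Psi_u(\gamma_n^N)-\lambda n]\big)\le Ce^{-cn/T}.$$
The class of approximations is invariant under reflection of space, so the same bound holds with $-u$. The second part of (7) and the Cauchy–Schwarz inequality give (18). $\square$

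*End of the proof of Theorem 0.2.* By (18) and Markov's inequality, the probabilities $\mathbb P(\lambda_n^N\ge\lambda-c'(\log N)^{-2})$ are summable in $n$ if $c'$ is a small enough constant. This gives the almost sure bound.

By (18) and Jensen's inequality, $\lambda-\mathbb E\lambda_n^N\ge c(\log N)^{-2}$ for $n\ge C(\log N)^3$. By (2) and Corollary 2.3(c), $\lambda-\mathbb E\lambda_n^N\ge cn^{-2/3}$ for all $n$. When $n\le C(\log N)^3$, the latter bound is itself at least a constant times $(\log N)^{-2}$. $\square$

### 3.3. The critical population size

*Proof of Theorem 0.3.* Put $T=n$ and $\ell=n^{1/3}$.

Suppose first that $r=\ell/\log N\to\infty$. For fixed $K$, (18) gives
$$\mathbb P\big(Z_n^N\ge e^{\lambda n-2K\ell}\big)\le C\exp(CKr-cr^3)\longrightarrow0.$$
By Corollary 2.3(a), $\mathbb P(Z_n\le e^{\lambda n-K\ell})\le Ce^{-cK}$. Since $K$ is arbitrary, $Z_n^N/Z_n\to0$ in probability.

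Suppose now that $\log N/\ell\to\infty$, and consider a particle model. Fix a large $K$, and let $I=[-K\ell^2,K\ell^2]$. Take $U$ from (11) with $M=2$, and let $\Omega_K$ be the event
$$U\le K\ell/4,\qquad y_1\in I,\qquad Q_{0,n}(0,y_1)\ge e^{\lambda n-K\ell/4}.$$
It depends only on the medium, and its probability is at least $1-Ce^{-cK}$. Put
$$f_p=1_{\Omega_K}\,e^{-\lambda n-2K\ell}Q_{p,n}(1_I).$$
For large $n$, (11) shows that $f$ is a bounded subsolution, with $f_p=Q_pf_{p+1}$. It also shows that on $\Omega_K$,
$$f_0(0)\ge e^{-3K\ell},\qquad\gamma_n(I^c)\le e^{-\ell}Z_n .$$

Let $H=\frac14\log N$. By (2) and Corollary 2.3(a),
$$\mathbb P\big(\max_{p\le n}Y_p>H\big)\le ne^{-\ell}+Ce^{-c(H-\ell)/\ell}\longrightarrow0 .$$
Apply Lemma 3.1 with $m=e^{-4K\ell}$. Its exceptional probability is at most $ne^{8K\ell}/\sqrt N$, which tends to $0$. Thus $\gamma_n^N(I)/\gamma_n(I)\to1$ in probability on $\Omega_K$. By (2), $\gamma_n^N(I^c)/Z_n\to0$ in probability on the same event. Letting $K\to\infty$ completes the proof. $\square$

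The lower bound on the error uses the log-gamma law through the random walk eigenfunctions, the quadratic behavior (3) of their eigenvalues, and the estimates on the scale $T^{1/3}$. Large scale versions of these properties are expected for general potentials in dimension one. We have not extended the lower bound to such potentials, nor identified a limiting constant.

**Conjecture 3.6.** Let $d=1$, and let $V$ be nondegenerate with all exponential moments finite. For multinomial selection, $(\log N)^2(\lambda-\lim_n\mathbb E\lambda_n^N)$ converges to a positive finite limit as $N\to\infty$.
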